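# Dimension-Free Vertical Federated Learning with Polylogarithmic Communication per Sample: the Role of Sketched Augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Vertical Federated Learning (VFL), $n$ devices hold different features of the same $s$ samples. We give a compressed extragradient method for arbitrary convex per-sample losses, including hard constraints, in any dimension. Suppose that feature vectors have norm at most $1$ and an optimal model has norm at most $R$. The method solves the problem up to a perturbation $\tau$ of each individual prediction, using $\tilde O(s+\sqrt s\,R/\tau)$ bits per link. For classification with margin $\gamma$, this replaces $\tilde O(s\gamma^{-2/3})$ by $\tilde O(s+\sqrt s/\gamma)$. It also improves the known running time on a range of dense instances. We prove that the communication is optimal up to logarithms, among all protocols, when $s\ge R^2/\tau^2$. We do not prove optimality for fewer samples.

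## 1 Introduction

Federated learning builds one model from data kept by several owners. In its vertical form, the owners know different features of the same samples, so every prediction is a sum of local terms. An uncompressed iteration therefore sends $s$ numbers over every link.

Beznosikov et al. (2026) treat these sums as constraints and apply ExtraGradient to the resulting Lagrangian. This gives convergence guarantees under compression, partial participation and coordinate sampling. However, when random sparsification shrinks the messages by a factor $\omega$, the data-dependent term of their rate grows by the same factor. The guaranteed total traffic does not fall.

For an *average* of $1$-Lipschitz losses, accelerated stochastic methods reach error $\tau$ with $\tilde O(s+\sqrt s\,R/\tau)$ single-sample exchanges (Zhang and Xiao, 2015; Allen-Zhu, 2017). Such a guarantee allows a few samples to be badly wrong. This is not enough for hard constraints, or for relative accuracy on nearly separable data.

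The basic problem in which every sample matters is linear separation with margin $\gamma$. Mirror-Prox solves it with $\tilde O(1/\gamma)$ full iterations (Nemirovski, 2004). Ball acceleration uses $\tilde O(s\gamma^{-2/3}+\sqrt s/\gamma)$ sample queries (Carmon et al., 2021). Karmarkar et al. (2026) use $\tilde O(\gamma^{-2/3})$ matrix–vector products, which is nearly optimal for deterministic methods (Kornowski and Shamir, 2025). In VFL, each of these costs a power of $1/\gamma$ per sample.

Other results concern different regimes. Protocols for additively split regression (Li et al., 2023) and interior point methods for tall matrices (van den Brand et al., 2020, 2021; Liu et al., 2025) depend polynomially on the dimension. Chen and Zhang (2026) obtain nearly linear traffic for sparse least squares under a well-conditioned random design.

We therefore ask:

1. *Can compression reduce the total traffic of a Lagrangian method by a polynomial factor, without smoothness and in any dimension?*
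2. *Must accuracy on every sample cost more than the known bound for accuracy on average?*
3. *When is the resulting traffic the least possible?*

### 1.1 Our contribution

• **Square-root price of compression.** With messages of $\tilde O(s/\omega)$ bits, our method needs $\tilde O(\omega+\sqrt\omega\,R/\tau)$ iterations (Theorem 1). The bound contains no dimension, spectral norm, smoothness constant or Lipschitz constant.

• **Every sample at the price of the average.** The total traffic is $\tilde O(s+\sqrt s\,R/\tau)$ bits per link. For $s\ge R^2/\tau^2$, an entire training run costs as much as polylogarithmically many uncompressed iterations.

• **Faster linear separation.** We obtain $\tilde O(s+\sqrt s/\gamma)$ bits per link and $\tilde O(sd+d\sqrt s/\gamma)$ operations for $d$ features. To our knowledge, both bounds are new (Table 1 in Appendix A).

• **Lower bounds.** Two devices need $\Omega(s)$ bits even for a constant margin. For $n\le R^2/\tau^2\le s$, the total $\tilde O(ns)$ is nearly optimal, even with broadcasting and partial participation (Theorem 2).

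The results are theoretical, and constants and logarithms are not optimized. We make no privacy claim.

### 1.2 Technical preliminaries

Unmarked norms are Euclidean. The notation $\tilde O$ hides polylogarithmic factors in $n,s,R/\tau,G/\varepsilon,1/\delta$, which are defined below. The first device holds the labels and is linked to all others. Devices share random coins and compute with real numbers, but messages are finite bit strings.

We use three published facts.

**Fact 1** (Bubeck and Eldan, 2015). A centered real log-concave random variable satisfies $|\mathbb EX^3|\le2(\mathbb EX^2)^{3/2}$.

**Fact 2** (Indyk, 2006). Let $C_j$ be independent standard Cauchy variables and $\eta\in(0,1)$. The median of $N$ independent copies of $|\sum_jC_jv_j|$ is within a factor $e^{\pm\eta}$ of $\|v\|_1$, except with probability $2e^{-\Omega(\eta^2N)}$.

**Fact 3** (Razborov, 1992). Two parties hold $l$-element subsets of $\{1,\dots,4l-1\}$ with at most one common element. Deciding whether the sets intersect, with bounded error and shared coins, takes $\Omega(l)$ bits.

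## 2 Reformulation and Sketched Extragradient

**Reformulation.** Device $i$ stores $A_i\in\mathbb R^{s\times d_i}$, a regularizer $r_i$ and its block $x_i$ of the model. Let $a_j$ be the rows of $A=[A_1,\dots,A_n]$, and put $r(x)=\sum_ir_i(x_i)$. The losses $\ell_j$ incorporate the labels. We minimize $f(x)=\sum_j\ell_j(\langle a_j,x\rangle)+r(x)$, in the constrained form used by Beznosikov et al. (2026):

$$\min_{x,z}\ \sum_{j=1}^s\ell_j(z_j)+r(x)\quad\text{s.t.}\quad Ax=z.\tag{1}$$

**Assumption 1.** All $\ell_j$ and $r_i$ are closed and convex, with values in $[0,+\infty]$, and $\|a_j\|\le1$. Some minimizer $x^*$ satisfies $\|x^*\|\le R$ and $f^*:=f(x^*)\le G$.

**Definition 1.** A point $x$ is a *$(\tau,\varepsilon)$-solution* if there exists $z$ with
$$\|Ax-z\|_\infty\le\tau,\qquad \sum_j\ell_j(z_j)+r(x)\le f^*+\varepsilon .$$

Throughout, $0<\tau\le R$ and $0<\varepsilon\le G$.

**Why sketches?** Uniform sampling needs about $s$ queries to find a single troublesome sample. No device can spot that sample alone, because its prediction is a sum across devices. A linear sketch with shared coins commutes with this sum. It lets us draw samples in proportion to how fast their predictions move, and update only their multipliers.

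The other multipliers become stale. We pay for this error with a Huber-type augmentation, estimated from the same draws. Augmentation brought no gain in the analysis of Beznosikov et al. (2026), but our proof depends on it.

**Smoothing.** Each device restricts $r_i$ to $\{\|x_i\|\le R,\ r_i(x_i)\le G\}$, which contains $x_i^*$. Rescale $x$ and $z$ so that $\sq{n}R=1$. This preserves $R/\tau$ and puts $\operatorname{dom}r$ in the unit ball. For a large absolute constant $C_0$ and a failure probability $\delta$, define
$$H=\Big(\frac{C_0nsG}{\tau\varepsilon}\Big)^2,\quad L=100\log H,\quad B=16L^3,\quad \tau_0=\frac{\tau}{2L},\quad \Lambda=\Big\lceil C_0\log\frac H\delta\Big\rceil .$$

Let $S$ be a centered Laplace variable with scale $\tau/L$, and put
$$p_j(z)=\min_{z'}\Big\{\ell_j(z')+\frac{2G}{\tau}\big(|z-z'|-2\tau\big)_+\Big\},\qquad \bar p_j(z)=\mathbb E\,p_j(z+S).\tag{2}$$
These functions are convex and $2G/\tau$-Lipschitz, and $p_j\le\bar p_j$.

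**Lemma 1.** *For each $\mu\ge\varepsilon/(4Bs)$ there are $C^3$ functions $\phi_j$ with the following properties, where $\rho_j(z)=\max\{\tau_0,\phi_j''(z)^{-1/2}\}$.*

*(a) For $|z|\le2$,*
$$\frac{\bar p_j(z)}\mu-B\le\phi_j(z)\le\frac{\bar p_j(z)}\mu,\qquad \phi_j(z)\le\max_{|t|\le\tau}\frac{p_j(z+t)}\mu .$$

*(b) If $|z'-z|\le\rho_j(z)$, then $\frac12\phi_j''(z)\le\phi_j''(z')\le2\phi_j''(z)$.*

*(c) $\phi_j''\ge16$, and the first three derivatives are bounded by $H^{O(1)}$ on $[-2,2]$.*

To **refresh** sample $j$, the devices send their rounded parts of its current prediction $\bar z_j$. The first device returns integers $y_j,w_j$ with
$$|y_j-\phi_j'(\bar z_j)|\le1,\qquad 1\le\frac{w_j}{\rho_j(\bar z_j)\,\phi_j''(\bar z_j)}\le2.\tag{3}$$
By Lemma 1(c), this takes $O(\log H)$ bits per link.

**Basic method.** Fix a message size $m\in\{1,\dots,s\}$, and set
$$\lambda=\frac{s}{R^2},\qquad \sigma=R\sqrt{\frac ms},\qquad \tilde r(x)=\frac{r(x)}\mu+\frac\lambda2\|x\|^2,$$
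$$F(x)=\sum_j\phi_j(\langle a_j,x\rangle)+\tilde r(x),\qquad g(x)=\langle y,Ax\rangle+\tilde r(x),\qquad W=\sum_jw_j .$$

The method keeps a model $x$, a proximal center $u$ and an extrapolated point $c$. Let $v_j$ be the sum of the devices' deterministically rounded parts of $\langle a_j,c-x\rangle$. The rounding is fine enough that $w_j|v_j-\langle a_j,c-x\rangle|\le1/H$. Define
$$q_j=1+w_j(|v_j|+\sigma),\qquad Q=\sum_jq_j,\qquad h_j=\frac{w_jv_j}{|v_j|+\sigma}.$$
The vector $h$ is the gradient of the augmentation. None of $v,q,h$ is ever computed in full.

> **Algorithm 1. One run of sketched extragradient.** Input: $x^0\in\operatorname{dom}r$, $\mu$, $K$.
>
> Set $u^0=0$ and refresh all samples at $x^0$. For $k=0,\dots,K-1$:
>
> 1. With $\beta=m/(\Lambda\sigma W)$, each device computes its block of
> $$c^k=\arg\min_c\Big\{\beta g(c)+\frac\lambda2\|c-u^k\|^2\Big\}.$$
> 2. The first device obtains an estimate $\hat Q$ and indices $j_1,\dots,j_m$, with their values $v_{j_l}$ (Lemma 2). From rounded block norms it also finds $\hat D$ with $R\le\hat D-\|c^k-x^k\|\le2R$. It sends these data to all devices.
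> 3. All devices set
> $$\alpha=\min\Big\{\frac m{\Lambda\hat Q},\frac{\tau_0}{128\hat D}\Big\},\qquad \xi=\frac{\hat Q}m\sum_{l=1}^m\frac{h_{j_l}}{q_{j_l}}e_{j_l},$$
> where $e_j$ is the $j$-th basis vector of $\mathbb R^s$.
> 4. Each device updates its blocks of
> $$x^{k+1}=x^k+\alpha(c^k-x^k),\qquad u^{k+1}=u^k+\frac\alpha\beta(c^k-u^k)-\frac{\alpha}{16\lambda}A^T\xi .$$
> 5. Samples $j_1,\dots,j_m$ are refreshed at $x^{k+1}$.

The full method repeats this run while halving $\mu$. Put
$$\Delta=\min\Big\{\frac{m}{128\Lambda(1+\sigma/\tau)},\frac{\tau_0s}{512R}\Big\},\qquad K=\Big\lceil\frac{20Bs}\Delta\Big\rceil .$$

> **Algorithm 2. Full method.** Start with $\mu=6nG/\tau$ and the minimum-norm point $x$ of $\operatorname{dom}r$. Repeat the following stage.
>
> 1. Run Algorithm 1 from $x$, independently $\Lambda$ times.
> 2. At every iterate $x^k$, use one rounded scalar from each device to evaluate, within $s/2$,
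> $$\hat F=\sum_j\big[\phi_j(\bar z_j)-y_j\bar z_j\big]+g(x^k).$$
> Replace $x$ by the iterate with the smallest evaluated value.
> 3. If $2Bs\mu\le\varepsilon$, return $x$. Otherwise halve $\mu$.

**Lemma 2.** *Line 2 of Algorithm 1 can be implemented with $\tilde O(m)$ bits per link and $\tilde O(1)$ rounds. Device $i$ spends $\tilde O(md_i)$ operations per iteration and $\tilde O(sd_i)$ at the start of a run.*

*With probability at least $1-\delta/2$, the whole execution coincides with an ideal one that has the following properties in every iteration, given the past:*

- *$\hat Q\ge s+\sigma W$ always, and $Q\le\hat Q\le2Q$ except with probability $e^{-\Omega(\Lambda)}$;*
- *given $\hat Q$, the indices are independent draws from the distribution $q/Q$.*

**Theorem 1.** *Let Assumption 1 hold. With probability at least $1-\delta$, Algorithm 2 returns a $(3\tau,\varepsilon)$-solution. It makes*
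$$\tilde O\Big(\frac sm+\sqrt{\frac sm}\,\frac R\tau\Big)$$
*iterations and communication rounds. Each link carries $\tilde O(s+\sqrt{sm}\,R/\tau)$ bits in total.*

The proofs are in Appendix B. Dividing $\tau$ by $3$ and taking $m=\max\{1,\lfloor s\tau^2/R^2\rfloor\}$ gives the main bound.

**Corollary 1.** *A $(\tau,\varepsilon)$-solution can be found with*
$$\tilde O\Big(s+\frac{\sqrt s\,R}\tau\Big)\ \text{bits per link, in}\quad \tilde O\Big(\min\Big\{\frac{R^2}{\tau^2},\frac{\sqrt s\,R}{\tau}\Big\}\Big)\ \text{rounds.}$$

Several ingredients come from earlier work. Sketch-based lazy updates, and rejection sampling that makes a sketch reusable, are used in interior point methods (van den Brand et al., 2020, 2021). Charging weighted $\ell_1$ movement to a potential follows Chen et al. (2022). Evaluating gradients at a running average follows Cutkosky (2019), and the update of $u$ is a relaxed hybrid proximal step (Solodov and Svaiter, 1999). The new step is to make one augmentation pay for both staleness and sampling noise, without any dependence on the dimension.

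## 3 Family of Applications

### 3.1 Hard-margin classification

Let the labels be $b_j\in\{\pm1\}$. The margin of $x$ is $\min_jb_j\langle a_j,x\rangle/\|x\|$. Suppose that its maximum $\gamma^*$ is at least a known $\gamma>0$.

**Corollary 2.** *For $\eta\in(0,1)$, a separator with margin at least $(1-\eta)\gamma^*$ can be found with $\tilde O(s+\sqrt s/(\eta\gamma))$ bits per link.*

To see this, let $\ell_j$ be the indicator of $\{b_jz\ge\gamma\}$, and take $r=\frac12\|\cdot\|^2$. Then $\|x^*\|=\gamma/\gamma^*\in[\gamma,1]$. Apply Corollary 1 with $R=G=1$, $\tau=\eta\gamma/2$ and $\varepsilon=\eta\gamma^2/2$. The output satisfies $b_j\langle a_j,x\rangle\ge(1-\eta/2)\gamma$ for all $j$, and $\|x\|^2\le(1+\eta)\|x^*\|^2$.

Dimension-free margin bounds on the test error become informative when $s\gtrsim\gamma^{-2}$. In that whole regime, for constant $\eta$, training costs polylogarithmically many bits per sample.

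### 3.2 Relative accuracy for logistic and exponential losses

Both losses satisfy $\ell_j(z+t)\le e^{|t|}\ell_j(z)$. A $(\tau,\varepsilon)$-solution therefore has
$$f(x)\le e^\tau(f^*+\varepsilon).$$
Since $\varepsilon$ enters only through logarithms, this gives relative accuracy even when the optimal loss is very small.

### 3.3 Low-cost local computing

Device $i$ maintains $A_i^Ty$ with $O(d_i)$ operations per refresh. By Lemma 2, its total work in Corollary 1 is $\tilde O((s+\sqrt s\,R/\tau)d_i)$ operations, plus one proximal step per iteration.

In Corollary 2 the proximal step is a rescaling. For constant $\eta$, the whole method thus takes $\tilde O(sd+d\sqrt s/\gamma)$ real operations, counting an evaluation of the univariate functions $\phi_j,\phi_j',\phi_j''$ as one operation. For example, if $s=d^{1.2}$ and $\gamma=d^{-0.6}$, this is $\tilde O(d^{2.2})$, nearly linear in the input. The best earlier entry of Table 1 is about $d^{2.27}$.

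## 4 Lower Bounds

We allow any interactive protocol with shared coins that succeeds with probability at least $2/3$. Each device has to output only its own block. Every message may be heard by all devices and is counted once. Cost is the worst-case number of bits.

**Theorem 2.** *Let $n\ge2$.*

*(a) Finding a linear separator takes $\Omega(s)$ bits, even with four features and margin at least $1/28$.*

*(b) For $\tau/R\le1/30$, there are problems satisfying Assumption 1, with $G=1$ and $1\le R\le2$, for which a $(\tau,\tau)$-solution takes*
$$\Omega\Big(s\min\Big\{\frac n{\log s},\frac{R^2}{\tau^2}\Big\}\Big)\ \text{bits in total.}$$

For $\tau\le R/30$, Corollary 1 is therefore nearly optimal per link whenever $s\ge R^2/\tau^2$. It is nearly optimal in total if also $n\le R^2/\tau^2$.

We do not prove that the term $\sqrt s\,R/\tau$ is necessary when $s<R^2/\tau^2$. We also make no optimality claim about rounds.

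## A Missing Table

**Table 1.** Linear separation with margin $\gamma$, with logarithms omitted. The earlier methods were not stated for VFL. Their traffic is obtained by charging one number per sample query and $s$ numbers per matrix–vector product. Operation counts are for dense data with $s\ge d$.

| Method | Traffic per link | Operations |
|---|---|---|
| Nemirovski (2004) | $s/\gamma$ | $sd/\gamma$ |
| Clarkson et al. (2012) | – | $s/\gamma^2$ |
| Carmon et al. (2019) | – | $sd+s\sqrt d/\gamma$ |
| Carmon et al. (2021) | $s\gamma^{-2/3}+\sqrt s/\gamma$ | $sd\gamma^{-2/3}+d\sqrt s/\gamma$ |
| van den Brand et al. (2021) | – | $sd+d^{2.5}$ |
| Carmon et al. (2024) | – | $sd+s(d/\gamma)^{2/3}+d/\gamma^2$ |
| Karmarkar et al. (2026) | $s\gamma^{-2/3}$ | – |
| Sending $A_iA_i^T$ | $s^2$ | – |
| **Corollary 2** | $s+\sqrt s/\gamma$ | $sd+d\sqrt s/\gamma$ |

The last traffic bound is the smallest whenever $s\ge\gamma^{-2/3}$. For fewer samples, sending $A_iA_i^T$ is the best entry.

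## B Missing Proofs

### B.1 Proof of Lemma 1

Let $\Theta=16L^2$ and $\psi=p_j/(\mu\Theta)$. By the choice of $H$, both $\psi$ and $p_j/\mu$ are $H$-Lipschitz. Define
$$\psi^*(y)=\max_{|z|\le3}\{yz-\psi(z)\},\qquad \varphi(z)=\log\Big(\frac1{2H}\int_{-H}^He^{yz-\psi^*(y)}\,dy\Big).$$
For $|z|\le3$, the exponent is $6$-Lipschitz in $y$, and its maximum over $[-H,H]$ equals $\psi(z)$. Since $\int_0^1e^{-6t}dt\ge e^{-2}$,
$$-\log(2H)-2\le\varphi-\psi\le0\quad\text{on }[-3,3].$$

The first three derivatives of $\varphi$ are the mean, variance and third central moment of a log-concave variable on $[-H,H]$. Hence $|\varphi'|\le H$ and $0<\varphi''\le H^2$. Fact 1 gives $|\varphi'''|\le2(\varphi'')^{3/2}$, so $(\varphi'')^{-1/2}$ is $1$-Lipschitz. Set
$$\phi_j(z)=\Theta\big(\mathbb E\varphi(z+S)+z^2/2-4\big).$$
Property (c) follows from these derivative bounds.

**Property (a).** The function $\varphi-\psi$ is $2H$-Lipschitz, and
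$$2H\,\mathbb E(|S|-\tau)_+=2H(\tau/L)e^{-L}\le1 .$$
For $|z|\le2$ this gives $-B\le\phi_j(z)-\bar p_j(z)/\mu\le-1$. The same tail bound gives $\bar p_j(z)/\mu\le\max_{|t|\le\tau}p_j(z+t)/\mu+1$.

**Property (b).** Let $\chi(z)=\phi_j''(z)/\Theta=1+\mathbb E\varphi''(z+S)$. Differentiating the Laplace density gives $|\chi'|\le(L/\tau)\chi$. This proves (b) when $|z'-z|\le\tau_0$.

We claim that also $|\chi'|\le L\chi^{3/2}$. If $\chi(z)\ge\tau^{-2}$, this follows from the previous bound.

Otherwise, let $\varrho=\chi(z)^{-1/2}>\tau$. Since $\mathbb P(|S|\le\tau/L)>1/2$, some point within $\tau/L$ of $z$ has $\varphi''\le2\chi(z)$. The Lipschitz property then gives $\varphi''(z+t)^{-1/2}\ge0.4\varrho$ for $|t|\le\tau/4$. Therefore
$$|\chi'(z)|\le2\,\mathbb E\big[\varphi''(z+S)^{3/2}\big]\le5\chi(z)^{3/2}+2H^3e^{-L/4}\le L\chi(z)^{3/2}.$$

By the claim, $(\phi_j'')^{-1/2}=\chi^{-1/2}/(4L)$ is $\frac18$-Lipschitz. This proves (b) when $|z'-z|\le\phi_j''(z)^{-1/2}$. ∎

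### B.2 Proof of Lemma 2

Place the samples at the leaves of a balanced binary tree with $D=\lceil\log_2s\rceil+1$ levels. Draw, once, shared Cauchy variables $C_{lj}$ for $O(D^2\Lambda)$ values of $l$. For every node $I$ and every $l$, device $i$ maintains its block of
$$\theta_{I,l}=\sum_{j\in I}C_{lj}w_ja_j .$$
Initialization costs $\tilde O(sd_i)$ operations, and changing one weight costs $\tilde O(d_i)$.

From rounded local inner products, the first device can compute, within $1/H$,
$$\hat Q_I=|I|+\sigma\sum_{j\in I}w_j+\operatorname{median}_l\big|\langle\theta_{I,l},c-x\rangle\big| .$$
Call the sketch *accurate* if every computed value is within a factor $e^{\pm1/(5D)}$ of $\sum_{j\in I}q_j$. For $(w,c,x)$ independent of the sketch, Fact 2 gives accuracy except with probability $O(se^{-\Lambda})$. Rounding errors are negligible because $q_j\ge1$.

**Exact sampling.** Write $\hat Q_0$ for the estimate at the root. To propose an index, descend the tree, choosing each child in proportion to its estimate. The probability $\pi_j$ of the path taken is known to the first device. For an accurate sketch, multiplying the errors along the path gives
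$$\tfrac12\le\hat Q_0\pi_j/q_j\le2 .$$
Query $v_j$, and accept the proposal with probability $q_j/(2\hat Q_0\pi_j)\in[\frac14,1]$.

Assign to the proposals the arrival times of a simulated Poisson process of rate $2\hat Q_0$. The accepted proposals then form a Poisson process of rate exactly $Q$, with independent marks of law $q/Q$. This law does not depend on the sketch.

Let $t$ be the time of the $\Lambda$-th acceptance. Take $\hat Q=\max\{s+\sigma W,\,1.4\Lambda/t\}$, rounded up within one percent. By a Chernoff bound, $Q\le\hat Q\le2Q$ except with probability $e^{-\Omega(\Lambda)}$. The next $m$ accepted marks are the indices.

Except with probability $e^{-\Omega(\Lambda)}$, it suffices to make $8(m+\Lambda)$ proposals. They descend in parallel, in $O(D)$ rounds.

**Reusing the sketch.** In the ideal execution, the Poisson process is generated directly. Its states are independent of the sketch. There are at most $\Lambda^2H^{O(1)}$ iterations, so the sketch is accurate on all these states except with probability $\delta/4$.

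For a fixed sketch, the real and ideal executions can be coupled to agree until the sketch is first inaccurate or the proposals run out. Except with a further probability $\delta/4$, the proposals never run out and all transmitted numbers have $O(\Lambda)$ bits. The protocol aborts otherwise. ∎

### B.3 Three lemmas on one run

We analyze the ideal execution. Since $\hat Q\ge s+\sigma W$, we always have $\alpha\le\beta$ and $\alpha\le1/\Lambda\le1/256$. Iteration indices are dropped where possible. Write
$$z_j=\langle a_j,x\rangle,\qquad z_j^*=\langle a_j,x^*\rangle,\qquad M=\sum_jh_jv_j,\qquad N=\sum_jw_j|z_j^*-z_j| .$$

Let $\bar z_j$ be the exact prediction at the last refresh of $j$. Put $\rho_j=\rho_j(\bar z_j)$ and
$$D_j(z)=\phi_j(z)-\phi_j(\bar z_j)-\phi_j'(\bar z_j)(z-\bar z_j).$$
By (3),
$$1\le w_j\rho_j\le2+\tau_0w_j.\tag{4}$$
By Lemma 1(b), $\phi_j''$ lies between $w_j/(4\rho_j)$ and $2w_j/\rho_j$ within distance $\rho_j$ of $\bar z_j$. Integrating twice gives
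$$D_j(z)\le\frac{w_j}{\rho_j}(z-\bar z_j)^2\ \text{ if }|z-\bar z_j|\le\rho_j,\qquad D_j(z)\ge\frac{w_j}4|z-\bar z_j|-\frac{w_j\rho_j}8\ \text{ for all }z.\tag{5}$$

The *age* of sample $j$ is the sum of $\alpha q_j$ over the iterations completed since its last refresh. As $w_j|\langle a_j,c-x\rangle|\le w_j|v_j|+1\le q_j$, the age bounds $w_j|z_j-\bar z_j|$.

An iteration is *regular* if all ages at its start are at most $1/64$ and $Q\le\hat Q\le2Q$.

**Lemma 3 (comparison with the optimum).** *In a regular iteration,*
$$g(x^*)-g(x)+\frac N8\le\frac{f^*}\mu-F(x)-\frac{\tau W}{16}+3s .$$

*Proof.* We have $w_j|z_j-\bar z_j|\le1/64$. By (4) and (5), every $z'$ satisfies
$$\phi_j(z')-\phi_j(z_j)-\phi_j'(\bar z_j)(z'-z_j)=D_j(z')-D_j(z_j)\ge\frac{w_j}4|z'-z_j|-\frac{\tau w_j}{16}-\frac12 .$$
Average this over $z'=z_j^*\pm\tau$. At both points, (2) and Lemma 1(a) give $\phi_j(z')\le\ell_j(z_j^*)/\mu$. The average of $|z'-z_j|$ is
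$$\max\{|z_j^*-z_j|,\tau\}\ge\tfrac12\big(|z_j^*-z_j|+\tau\big).$$
Replacing $\phi_j'(\bar z_j)$ by $y_j$ costs at most $2$. Thus
$$\frac{\ell_j(z_j^*)}\mu\ge\phi_j(z_j)+y_j(z_j^*-z_j)+\frac{w_j}8|z_j^*-z_j|+\frac{\tau w_j}{16}-\frac52 .$$
Sum over $j$ and use $\tilde r(x^*)\le r(x^*)/\mu+s/2$. ∎

**Lemma 4 (cost of stale multipliers).** *If iterations $0,\dots,k-1$ are regular, then*
$$F(x^k)-F(x^0)\le\sum_{t<k}\alpha_t\Big[g_t(c^t)-g_t(x^t)+\frac{M_t}{32}+3s-\frac\lambda4\|c^t-x^t\|^2\Big].$$

*Proof.* Since $\sigma\le R$ and $\rho_j\ge\tau_0$, a single iteration has
$$\alpha q_j\le2\alpha+\alpha w_j\hat D\le w_j\rho_j/64 .$$

Fix $j$ and split the iterations into periods between its refreshes. The last period may be unfinished. Within one period, $y_j,w_j,\rho_j$ are constant. The age bound and the single-iteration bound give $\sum\alpha q_j\le w_j\rho_j/32$ over the period. Its final prediction $z$ is therefore within $\rho_j$ of $\bar z_j$.

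Note that $(w_jv_j)^2=h_jv_j\cdot w_j(|v_j|+\sigma)$. The Cauchy–Schwarz inequality gives
$$w_j^2(z-\bar z_j)^2\le\Big(\sum\alpha(w_j|v_j|+1)\Big)^2\le\Big(\sum\alpha(h_jv_j+1)\Big)\Big(\sum\alpha q_j\Big).$$
Hence $D_j(z)\le\frac1{32}\sum\alpha(h_jv_j+1)$ by (5). Also,
$$|(\phi_j'(\bar z_j)-y_j)(z-\bar z_j)|\le2\sum\alpha .$$
Together, these give
$$\phi_j(z)-\phi_j(\bar z_j)\le\sum\alpha\Big[y_j\langle a_j,c-x\rangle+\frac{h_jv_j}{32}+3\Big].$$

Sum over periods and samples. To finish, add over all iterations the inequality
$$\tilde r(x+\alpha(c-x))-\tilde r(x)\le\alpha\Big[\tilde r(c)-\tilde r(x)-\frac\lambda4\|c-x\|^2\Big],$$
which holds because $\tilde r$ is $\lambda$-strongly convex and $\alpha\le1/2$. ∎

**Lemma 5 (gain from augmentation).** *Let $V(u)=\frac\lambda2\|u-x^*\|^2$. In a regular iteration, with the expectation taken over its indices,*
$$\mathbb EV(u^{k+1})-V(u^k)\le\alpha\Big[g(x^*)-g(c)+\frac N8+\frac s8-\frac{3M}{64}\Big].$$

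*Proof.* Let $u'=u+\frac\alpha\beta(c-u)$. Optimality of $c$ gives
$$V(c)\le V(u)+\beta\big[g(x^*)-g(c)\big]-\frac\lambda2\|c-u\|^2 .$$
As $V$ is convex and $\alpha\le\beta$,
$$V(u')\le V(u)+\alpha\big[g(x^*)-g(c)\big]-\frac{\lambda\alpha}{2\beta}\|c-u\|^2.\tag{6}$$

We have $\mathbb E\xi=\nu h$, where $\nu=\hat Q/Q\in[1,2]$. Therefore
$$\mathbb EV(u^{k+1})=V(u')-\frac{\alpha\nu}{16}\langle h,A(u'-x^*)\rangle+\frac{\alpha^2}{512\lambda}\mathbb E\|A^T\xi\|^2.\tag{7}$$

The definitions give $h_j^2/w_j\le h_jv_j/\sigma$, $q_j\ge\sigma w_j$ and $\lambda\sigma^2=m$. Consequently,
$$\|h\|_1^2\le\frac{WM}\sigma,\qquad \frac\beta\lambda\|h\|_1^2\le\frac M\Lambda,\qquad \sum_j\frac{h_j^2}{q_j}\le\frac M{\sigma^2}.\tag{8}$$

For the linear term of (7), write $u'-x^*=(c-x)-(x^*-x)+(u'-c)$. Using $|h_j|\le w_j$, $\|a_j\|\le1$ and $\|u'-c\|\le\|u-c\|$, we get
$$\langle h,A(u'-x^*)\rangle\ge M-s-N-\|h\|_1\|c-u\| .$$
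By Young's inequality and (8),
$$\frac\alpha8\|h\|_1\|c-u\|\le\frac{\lambda\alpha}{2\beta}\|c-u\|^2+\frac{\alpha M}{128\Lambda}.$$

For the quadratic term, independence of the indices gives
$$\mathbb E\|A^T\xi\|^2\le\mathbb E\|\xi\|_1^2\le4\|h\|_1^2+\frac{2\hat Q}m\sum_j\frac{h_j^2}{q_j}.$$
Since $\alpha\le\beta$ and $\alpha\hat Q\le m/\Lambda$, (8) yields $\frac\alpha\lambda\mathbb E\|A^T\xi\|^2\le6M/\Lambda$.

Substitute these bounds and (6) into (7). The terms in $\|c-u\|^2$ cancel. The coefficient of $\alpha M$ is at most
$$-\frac1{16}+\frac1{128\Lambda}+\frac6{512\Lambda}\le-\frac3{64}.\qquad∎$$

### B.4 Proof of Theorem 1

**Regularity.** If $\hat Q\ge Q$, an iteration misses sample $j$ with probability at most $e^{-mq_j/Q}\le e^{-\Lambda\alpha q_j}$.

Fix $j$ and a starting iteration. Consider $\exp(\Lambda\sum\alpha q_j)$, set to zero once $j$ is drawn or some $\hat Q$ leaves $[Q,2Q]$. This is a nonnegative supermartingale starting at $1$. It exceeds $e^{\Lambda/64}$ with probability at most $e^{-\Lambda/64}$.

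Take a union bound over samples, starting iterations and estimates $\hat Q$. Except with probability $\delta/4$, all iterations are regular and all ages remain at most $1/64$, including at the final iterates.

**One run.** Put $F^\circ=f^*/\mu+8s$, and suppose that $F^\circ<F(x^0)\le f^*/\mu+4Bs$.

Consider a regular iteration with $F(x)>F^\circ$. Add its summand in Lemma 4 to the bound in Lemma 5, and apply Lemma 3. The result is at most
$$-\alpha\Big[s+\frac{\tau W}{16}+\frac M{64}+\frac\lambda4\|c-x\|^2\Big].\tag{9}$$
This is at most $-\Delta$ for both possible values of $\alpha$.

- Suppose $\alpha=m/(\Lambda\hat Q)$, so that $\alpha\ge m/(2\Lambda Q)$. The inequality $|v|+\sigma\le v^2/(|v|+\sigma)+2\sigma$ gives $Q\le s+M+2\sigma W$. The bracket in (9) is thus at least $Q/(64(1+\sigma/\tau))$.
- Suppose $\alpha=\tau_0/(128\hat D)$, and let $t=\|c-x\|/R$. Then $\hat D\le R(2+t)$, and the bracket is at least $s(1+t^2/4)\ge s(2+t)/4$.

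Let $T$ be the first $k<K$ at which the iteration is irregular or $F(x^{k+1})\le F^\circ$. Set $T=K$ if there is no such $k$.

The point $x^{k+1}$ is determined before the indices of iteration $k$ are drawn, and so is the event $\{k<T\}$. Lemma 5 can therefore be summed in expectation over $k<T$. Moreover, $F(x^k)>F^\circ$ for every $k\le T$. With Lemma 4 and $V(u^0)\le s/2$, we obtain
$$0\le\mathbb E\Big[F(x^T)-\frac{f^*}\mu+V(u^T)\Big]\le4Bs+\frac s2-\Delta\,\mathbb ET .$$
Hence $\mathbb P(T=K)\le1/4$. With probability at least $3/4$, the run contains either an irregular iteration or an iterate with $F\le F^\circ$.

**One stage.** Suppose only that $F(x^0)\le f^*/\mu+4Bs$. The probability that all $\Lambda$ runs are regular and none has an iterate with $F\le F^\circ$ is at most $4^{-\Lambda}$.

When all ages are at most $1/64$, (3)–(5) give $|\hat F-F|\le s/32$. The evaluated values are then within $s$ of $F$. Outside the failure events, the selected iterate satisfies $F\le f^*/\mu+10s$.

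**All stages.** Define
$$\bar P(x)=\sum_j\bar p_j(\langle a_j,x\rangle)+r(x),\qquad \mathcal E_\mu(x)=\frac{\bar P(x)-f^*}\mu+\frac\lambda2\|x\|^2 .$$
By Lemma 1(a),
$$\mathcal E_\mu-Bs\le F-f^*/\mu\le\mathcal E_\mu .$$
A successful stage therefore takes $\mathcal E_\mu\le4Bs$ to $\mathcal E_\mu\le2Bs$. Since $\mathcal E_{\mu/2}\le2\mathcal E_\mu$, its output is a valid start for the next stage.

The initial point has norm at most $R$. By the Lipschitz bound for (2), it has $\bar P-f^*\le5sG/\tau+nG\le\mu s$. It is therefore a valid start too.

There are $O(\log H)$ stages, all with $\mu\ge\varepsilon/(4Bs)$. Together with Lemma 2, the total failure probability is at most $\delta$. On success, the output satisfies $\bar P(x)\le f^*+2Bs\mu\le f^*+\varepsilon$.

Let $z_j'$ attain the minimum in (2) at $z=\langle a_j,x\rangle$. Since $p_j\le\bar p_j$,
$$\sum_j\ell_j(z_j')+r(x)+\frac{2G}\tau\sum_j\big(|\langle a_j,x\rangle-z_j'|-2\tau\big)_+\le f^*+\varepsilon\le2G .$$
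All terms are nonnegative, so $\|Ax-z'\|_\infty\le3\tau$. Thus $x$ is a $(3\tau,\varepsilon)$-solution.

**Cost.** There are $\tilde O(1)$ runs, and $K=\tilde O(s/m+\sqrt{s/m}\,R/\tau)$. On each link, a run uses $\tilde O(s)$ bits for initialization and $\tilde O(m)$ bits per iteration. Each iteration takes $\tilde O(1)$ rounds. ∎

### B.5 Proof of Theorem 2

**Part (a).** Use two blocks of $4l-1=\Theta(s)$ samples, marked by $\kappa_j=+1$ and $\kappa_j=-1$. The first device knows bits $U_j$, and the second knows bits $V_j$. All labels are $+1$. Before division by $\sqrt7$, the rows are
$$(2,\ \kappa_j,\ -U_j,\ -V_j),$$
together with $(-1,0,1,0)$ and $(-1,0,0,1)$, repeated to reach $s$ rows. The second device holds the last column, and the first holds the others.

Suppose that exactly one $j$ has $U_j=V_j=1$. The vector $(5,3\kappa_j,6,6)$ has inner product at least $1$ with every unscaled row. The margin is therefore at least $1/\sqrt{7\cdot106}>1/28$. Conversely, every separator has $x_3>x_1$ and $x_4>x_1$, so row $j$ forces $\kappa_jx_2>0$.

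Given an instance of Fact 3, use shared coins to permute its universe and place it in a uniformly random block $\kappa$. Fill the other block with a uniformly random disjoint pair of $l$-element sets. Run the protocol and test whether $\kappa x_2>0$.

If the given sets intersect, the test passes with probability at least $2/3$. If they are disjoint, the data are independent of $\kappa$, so it passes with probability at most $1/2$. A constant number of repetitions decides the instance, and Fact 3 gives $\Omega(s)$.

**Part (b).** We use the hidden-coordinate problem of Shamir (2014) and Braverman et al. (2016), and include a direct proof. Put
$$k=n-1,\qquad \vartheta_0=\sqrt{2\log(100s)/k},\qquad \vartheta=2\vartheta_0+4\tau .$$

If $\vartheta_0>1/8$, the claimed bound is $O(s)$. It follows from part (a), using $R=1$ and the constraints $\langle a_j,x\rangle\ge1/28$. Assume now that $\vartheta_0\le1/8$, and take $R=\sqrt2$. Then $\vartheta\le1/2$.

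Device $i\ge2$ holds the column $(V_{ij}/\sqrt{2k})_j$ with $V_{ij}\in\{\pm1\}$, and $r_i$ is the indicator of $\{1/\sqrt k\}$. The first device holds the constant column $-1/\sqrt2$, with $r_1(x_1)=x_1$ on $[0,1]$. Each $\ell_j$ is the indicator of $\{z\le0\}$. Assumption 1 holds, and
$$f^*=\max\Big\{0,\ \max_j\frac1k\sum_iV_{ij}\Big\}.$$
Every $(\tau,\tau)$-solution has $|x_1-f^*|\le\sqrt2\,\tau$.

Under $P_0$, all signs are independent and uniform. Under $P_j$, the signs of sample $j$ have mean $\vartheta$ instead. By Hoeffding's inequality, each of the following holds with probability at least $0.99$: $f^*\le\vartheta_0$ under $P_0$, and $f^*\ge\vartheta_0+4\tau$ under $P_j$.

Let a $C$-bit protocol finally announce whether $x_1>\vartheta_0+2\tau$. Include the shared coins in its transcript $\Pi$, and denote the laws of $\Pi$ by $\Pi_0$ and $\Pi_j$. Their total variation distance is at least $0.3$. By Pinsker's inequality, $\mathrm{KL}(\Pi_0\|\Pi_j)\ge0.18$.

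Let $m_{ij}=\mathbb E_0[V_{ij}\mid\Pi]$. Under $P_0$, the devices' inputs remain independent given the transcript. Hence
$$\frac{d\Pi_j}{d\Pi_0}=\mathbb E_0\Big[\prod_i(1+\vartheta V_{ij})\,\Big|\,\Pi\Big]=\prod_i(1+\vartheta m_{ij}).$$
Since $\mathbb E_0m_{ij}=0$ and $-\log(1+t)\le-t+t^2$ for $|t|\le1/2$,
$$\mathrm{KL}(\Pi_0\|\Pi_j)\le\vartheta^2\sum_i\mathbb E_0m_{ij}^2 .$$

Pinsker's inequality and independence of the signs give
$$\sum_{i,j}\mathbb E_0m_{ij}^2\le2\sum_{i,j}I(V_{ij};\Pi)\le2I(V;\Pi)\le2(C+1).$$
Summing over $j$ yields $0.18s\le2\vartheta^2(C+1)$. As $\vartheta^2=O(\log s/n+\tau^2)$, the claim follows. ∎
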